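# Data-Dependent Communication in Distributed Stochastic Approximation: A Dichotomy and the Attainable Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed stochastic approximation with a small constant gain $\epsilon$ when the communications may depend on past data. The observations are independent, the increments have four moments and nonsingular covariances, and the mean fields have a common root. Communication occurs with any frequency much larger than $\epsilon$, using finitely many laws with irreducible mean matrices.

There is a dichotomy. If the mean matrices share a left Perron vector, no strategy changes the drift of the limit diffusion or lowers its noise covariance below the classical value. Otherwise, a scheduler who sees the data can make every processor follow any centralized estimator whose normalized error is tight with continuous limits. The accuracy is $o(\sqrt\epsilon)$ on bounded intervals of interpolated time. In a regular parametric model, the linear diffusions attainable in this way are exactly those allowed by the Cramér–Rao inequality.

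If the scores have four moments and either the links are reliable or the frequency tends to zero, the same diffusions are attained on any strongly connected graph by local decisions to accept or ignore messages. For identical, globally stable processors, a version of this rule works from any initial state and in the long run.

Finally, suppose that messages are lost with data-dependent probabilities at most $\eta$. For a Gaussian mean and small gain, the best speedup that a data-independent design can guarantee to all $q$ processors is of order $\min(q,1/\eta)$.

## 1. Introduction

Kushner and Yin [1] developed a weak convergence theory for the distributed stochastic approximation of Tsitsiklis (see [2]). In it, $q$ processors run recursions with gain $\epsilon$ and occasionally form convex combinations of one another's states. A main purpose of [1] was to compare communication strategies. For identical scalar processors, with communications independent of the noise, the comparison is given by [1, (6.18)]:

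$$\mathrm{var}_D/\mathrm{var}_{qC}=q\sum_i E\phi_i^2\ \ge\ 1. \tag{1.1}$$

Here $\mathrm{var}_D$ is the asymptotic variance of the distributed algorithm, $\mathrm{var}_{qC}$ is that of a central processor which averages all $q$ increments, and the $\phi_i$ are the limiting weights of the processors. State-dependent communication was also treated in [1], at the level of the limit ODE and with a transition law not depending on $\epsilon$. This leaves a basic design question open. When the communications may depend on the data, which limits are possible, and which is best?

Under the conditions at the end of this section, the answer depends on one algebraic property. If the available mean communication matrices share a left Perron vector, the inequality in (1.1) holds for every strategy that has a linear diffusion limit. If they do not, then the choice of communications alone can reproduce any centralized estimator with a tight, asymptotically continuous normalized error (Theorem 3.2). The gain, the increments and the contents of the messages are all left unchanged. In a regular model with total Fisher information $J$, the limit $du=Mu\,dt+dw$, with $\operatorname{cov}w(1)=\Sigma$, is then attainable if and only if

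$$\Sigma\ \ge\ MJ^{-1}M'$$

(Theorem 4.1). When the processors estimate a location by linear averaging, the best ratio in (1.1), at the same speed of convergence, is therefore less than one unless the noise is Gaussian.

The mechanism is as follows. At communication frequency $\rho$, the states differ by amounts of order $\epsilon/\sqrt\rho$. A one-way message moves the mean of the network by such an amount, in a direction which can be seen beforehand. Selecting messages by direction gives a drift of order $\sqrt\rho$ in interpolated time. This dominates the natural scale $\sqrt\epsilon$ whenever $\rho\gg\epsilon$, which is also the condition for the processors to agree.

The closest later work is that of Morral, Bianchi and Fort [3]. For decreasing gains, they obtain the mean field and a central limit theorem when the joint law of the matrix and the observation is a fixed, regular function of the current state. Their formulas already show that dependence can move the limit point. Stanković, Ilić and Stanković [4] use weak convergence to design broadcast networks. Aghajan and Touri [5] prove convergence of a subgradient method for adapted matrices which are doubly stochastic in conditional mean, a condition corresponding to the first side of our dichotomy. Kar, Moura and Poor [6] obtain efficiency in linear models by adapting the local gains. To our knowledge, the set of limits over all communication strategies has not been determined before.

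The same mechanism limits the benefit of parallel processing. Random message loss is studied in [7], false messages in [8], and a failure of linear speedup on particular periodic networks in [9]. In Theorem 6.1 every message is truthful, and the lower bound holds for every network and all data-independent weights and rates.

Section 2 contains two estimates, and Section 3 proves the dichotomy. Section 4 identifies the attainable diffusions. The local rule and its long-run behavior are in Section 5. Lost messages are treated in Section 6, and Section 7 compares the results with those of [1]. Standard facts are collected in the Appendix.

**The algorithm.** There are $q\ge2$ processors with states $X^i_n\in R^r$, and

$$X^i_{n+1}=\sum_j a_{ij}(n)X^j_n+\epsilon\, b^i(X^i_n,\xi^i_n), \tag{1.2}$$

where $A_n=(a_{ij}(n))$ is a row-stochastic matrix. Let $F_n$ measure everything that precedes the drawing of $A_n$ and $\xi_n=(\xi^1_n,\dots,\xi^q_n)$, and let $E_n,P_n$ denote conditioning on $F_n$. Throughout, $\xi_n$ is independent of $(F_n,A_n)$, its components are independent, and its law does not depend on $n$.

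For $v\in R^q$, write $v\cdot X=\sum_i v_iX^i$. A prime denotes transpose, $\|\cdot\|_p$ is the $L^p$ norm, and $\Delta Y_n=Y_{n+1}-Y_n$.

Call $f(x,\xi)$ *regular at* $\theta$ if $E|f(x,\xi)|^4$ is bounded near $\theta$, $E|f(x,\xi)-f(\theta,\xi)|^2\to0$ as $x\to\theta$, and the mean $\bar f(x)$ vanishes and is differentiable at $\theta$. Functions discontinuous in $x$ are allowed. In Sections 2 to 5 we assume:

**(C1.1)** *Each $b^i$ is regular at $\theta$, and $R_i=\operatorname{cov}b^i(\theta,\xi^i_n)$ is positive definite.*

Let $H_i$ be the Jacobian of $\bar b^i$ at $\theta$.

A *protocol* is a finite set of laws $\mu$ on stochastic matrices, with diagonal entries bounded away from zero and irreducible means $P_\mu$. A *strategy* with frequency $\rho\in(0,1]$ makes an $F_n$-measurable choice $\mu_n$ from the protocol. Given $F_n$, the matrix $A_n$ then has law $(1-\rho)\delta_I+\rho\mu_n$. The strategy and $\rho$ may depend on $\epsilon$.

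The protocol is *neutral* if a single probability vector $\pi$ satisfies $\pi'P_\mu=\pi'$ for all $\mu$. Symmetric exchanges give a neutral protocol. The two-processor example of [1, Section 7] is not neutral if the probability of one of its two links can be varied, however slightly.

All limit theorems assume $\rho/\epsilon\to\infty$. If $\rho=O(\epsilon)$, then with high probability no message passes during a short initial interval of interpolated time, and the independent noises separate the processors on the scale $\sqrt\epsilon$.

## 2. Two Preliminary Estimates

Only the following property of the communications is used here.

**(C2.1)** *There is an $\alpha\in(0,1]$ such that $a_{ii}(n)\ge\alpha$, $P_n\{A_n\ne I\}\le\rho/\alpha$, and, for each nonempty proper subset $S$ of the processors,*
$$P_n\{a_{ij}(n)\ge\alpha\text{ for some } i\notin S,\ j\in S\}\ge\alpha\rho .$$

For any protocol, (C2.1) holds with one $\alpha$ for all strategies, by irreducibility.

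We use truncation, as in [1] and [10]. The *algorithm truncated at radius $d$* evaluates $b^i$ at the projection of $X^i_n$ on the ball of radius $d$ about $\theta$. When driven by the same random inputs, it agrees with (1.2) until a state leaves that ball. Write its vector of increments $b^i$ as $B_n=\bar B_n+\zeta_n$, where $\bar B_n=E_nB_n$. By (C1.1), there are $d_0,\sigma>0$ such that, for $d\le d_0$ and conditionally on $(F_n,A_n)$,

$$|\bar B_n|\le Cd,\qquad E\zeta_n=0,\qquad E|\zeta_n|^4\le C,\qquad \operatorname{cov}\zeta_n\ge\sigma^2I. \tag{2.1}$$

Constants $C$ do not depend on $\epsilon,\rho,d,n$ or the strategy. This section concerns the truncated algorithm.

Let $Q$ subtract the mean over the processors, and define the scaled disagreement $y_n=(\sqrt\rho/\epsilon)QX_n$. Since $QA_nQ=QA_n$, we have $y_{n+1}=QA_ny_n+\sqrt\rho\,QB_n$. Call an adapted sequence $Y_n$ *slow* if

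$$|E_n\Delta Y_n|\le C\rho(1+|y_n|),\qquad E_n|\Delta Y_n|^k\le C\rho(1+|y_n|)^k,\quad k=2,3,4. \tag{2.2}$$

We also use the Taylor inequality

$$|x+h|^3\le|x|^3+3|x|\langle x,h\rangle+3(|x|+|h|)|h|^2. \tag{2.3}$$

**Lemma 2.1.** *Assume (C1.1), (C2.1), $d\le d_0\sqrt\rho$ and $\|y_0\|_4\le C$. Then $\sup_n\|y_n\|_4\le C$. For $N\ge1/\rho$ and $a>0$,*
$$P\{\max_{n\le N}|y_n|\ge a\}\le CN\rho/a^3 .$$

**Proof.** *Part 1.* Fix $n$ and set $m=(q-1)\lceil1/\rho\rceil$ and $\Phi_k=A_{n+k-1}\cdots A_n$. Then

$$y_{n+k}=Q(\Phi_ky_n+W_k),\qquad W_0=0,\quad W_{k+1}=A_{n+k}W_k+\sqrt\rho\,QB_{n+k}. \tag{2.4}$$

By (C2.1) and (2.1), $W$ satisfies (2.2) with $W$ in place of $y$ on the right. Expanding the fourth power gives $E(1+|W_{k+1}|^4)\le(1+C\rho)E(1+|W_k|^4)$. Hence $\|W_k\|_4\le C$ for $k\le m$.

*Part 2.* Let $S_0=\{1\}$. Obtain $S_{k+1}$ by adding to $S_k$ each $i$ with $a_{ij}(n+k)\ge\alpha$ for some $j\in S_k$. Until it is full, this set grows at each step with conditional probability at least $\alpha\rho$. So $S_m$ is full with $P_n$-probability at least $p_1=(1-e^{-\alpha})^{q-1}$.

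In that case, every entry in the first column of $\Phi_m$ is at least $\alpha^\nu$, where $\nu$ counts the factors different from $I$. Since $E_n\nu\le2q/\alpha$, we have $\nu\le\nu_0=4q/(\alpha p_1)$ except with probability $p_1/2$.

Let $\operatorname{osc}y=\max_{i,j}|y^i-y^j|$, which is a norm on the range of $Q$. Stochastic matrices do not increase it. With $P_n$-probability at least $p_1/2$, the matrix $\Phi_m$ contracts it by the factor $1-\alpha^{\nu_0}$. Thus, for a constant $\gamma<1$,

$$\|\operatorname{osc}y_{n+m}\|_4\le\gamma\|\operatorname{osc}y_n\|_4+C. \tag{2.5}$$

For $k<m$ steps the same bound holds with $\gamma=1$. This proves the first assertion.

*Part 3.* The sequence $y_n$ is slow, so (2.3) gives $E_n\Delta|y_n|^3\le C\rho(1+|y_n|)^3$. If $\tau$ is the first time that $|y_n|\ge a$, then
$$a^3P\{\tau\le N\}\le E|y_{\tau\wedge N}|^3\le C+CN\rho .$$
Q.E.D.

The next lemma says that the disagreement cannot remain small in any direction. It can therefore be used as a control.

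**Lemma 2.2.** *Under the conditions of Lemma 2.1, fix $v\ne0$ with $\sum v_i=0$, and put $V_n=v\cdot y_n$. There is a constant $\kappa_0>0$ with the following property. Let $d\le\kappa_0\sqrt\rho$, and let $\ell_n\in R^r$ be slow, with $\ell_0=0$ and*

$$\langle\ell_n,E_n\Delta\ell_n\rangle\le-\rho|\langle\ell_n,V_n\rangle|+\kappa_0\rho|\ell_n|. \tag{2.6}$$

*Then, for $N\ge1/\rho$ and $a>0$,*

$$\sum_{n<N}E|\ell_n|^2\le CN,\qquad P\{\max_{n\le N}(|\ell_n|+|y_n|)\ge a\}\le CN\rho/a^3. \tag{2.7}$$

**Proof.** *Part 1.* Let $m=\lceil\delta/\rho\rceil$, with $\delta\in(0,1]$ to be chosen, so that $\delta\le m\rho\le2$. Let $e$ be an $F_n$-measurable unit vector. Except with $P_n$-probability $\delta/\alpha$, we have $A_k=I$ for all $n<k<n+m$. On that event $\langle e,V_{n+m}\rangle=a_0+\Xi+D$, where

$$a_0=\langle e,v\cdot A_ny_n\rangle,\qquad \Xi=\sqrt\rho\sum_{k=n}^{n+m-1}\langle e,v\cdot\zeta_k\rangle,\qquad |D|\le Cm\sqrt\rho\,d\le C\kappa_0 .$$

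Condition on $(F_n,A_n)$, which fixes $a_0$. By (2.1) and (A1),

$$E(a_0+\Xi)^2\ge a_0^2+\sigma^2|v|^2m\rho,\qquad E(a_0+\Xi)^4\le C\big(a_0^4+(m\rho)^2\big).$$

By (A2), $(a_0+\Xi)^2\ge\sigma^2|v|^2\delta/2$ with conditional probability at least some $p_2>0$ which does not depend on $\delta$. Take $\delta=\alpha p_2/2$. Then take $\kappa_0$ so small that $|D|\le\sigma|v|\sqrt\delta/4$. We obtain

$$E_n|\langle e,V_{n+m}\rangle|\ge c_1>0. \tag{2.8}$$

Decreasing $\kappa_0$ preserves (2.8), so we may also suppose that $\kappa_0\le c_1/6$.

*Part 2.* Put $\Psi(\ell,V)=|\ell|\,|\langle\ell,V\rangle|$ and $\lambda_n=\|\ell_n\|_2$. By (2.8), $E\Psi(\ell_n,V_{n+m})\ge c_1\lambda_n^2$. Slowness, Lemma 2.1 and (A1) give $\|\ell_{n+k}-\ell_n\|_4\le C$ for $k\le m$. Also,

$$|\Psi(\ell+h,V)-\Psi(\ell,V)|\le(2|\ell|+|h|)\,|h|\,|V| .$$

Hölder's inequality yields $E\Psi(\ell_{n+m},V_{n+m})\ge c_1\lambda_n^2-C(1+\lambda_n)$. Since $|\lambda_{n+m}-\lambda_n|\le C$, and $\lambda_n\le C$ for $n<m$, it follows that for all $n$,

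$$E\Psi(\ell_n,V_n)\ge c_1\lambda_n^2/2-C. \tag{2.9}$$

*Part 3.* By (2.2), (2.3) and (2.6),

$$E_n\Delta|\ell_n|^3\le\rho\big[-3\Psi(\ell_n,V_n)+3\kappa_0|\ell_n|^2+C|\ell_n|(1+|y_n|)^2+C(1+|y_n|)^3\big]. \tag{2.10}$$

By (2.9), the expectation of the right side is at most $\rho(C-c_1\lambda_n^2/2)$. Summing over $n<N$ gives the first bound in (2.7).

Let $\tau$ be the first time that $|\ell_n|\ge a$. Drop the negative term in (2.10) and sum up to $\tau\wedge N$. This gives
$$a^3P\{\tau\le N\}\le C\rho\sum_{n<N}(1+\lambda_n^2)\le CN\rho .$$
Lemma 2.1 supplies the corresponding bound for $y_n$. Q.E.D.

## 3. Convergence: The Possible Limit Paths

In this section the processors have a common nonrandom initial value. An *estimator* is a sequence $Z_n\in R^r$ with that initial value, where $Z_n$ is a function of $\xi_0,\dots,\xi_{n-1}$ and of auxiliary randomization included in $F_0$.

**Protocols which are not neutral.** Choose two laws $\mu_+,\mu_-$ whose means $P_+,P_-$ have different left Perron vectors. Let $\pi$ be the left Perron probability vector of $(P_++P_-)/2$, and put

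$$v'=\pi'(P_+-I)=-\pi'(P_--I).$$

Then $\sum v_i=0$. Also $v\ne0$, since otherwise $\pi$ would be invariant for both matrices. Given an estimator $Z$, use the strategy

$$\mu_n=\mu_+\ \text{ if }\ \langle Z_n-\pi\cdot X_n,\ v\cdot X_n\rangle\ge0,\qquad \mu_n=\mu_-\ \text{ otherwise}. \tag{3.1}$$

This is the greedy choice of sign familiar from vector balancing.

**Theorem 3.1.** *Assume (C1.1) and that the protocol is not neutral. There are $\kappa,C>0$ such that, for every estimator satisfying*
$$|Z_n-\theta|\le\kappa\sqrt\rho,\qquad|\Delta Z_n|\le\kappa\epsilon\sqrt\rho\quad\text{for all }n,$$
*the strategy (3.1) gives, for $0<\delta\le\kappa\sqrt\rho$ and $N\ge1/\rho$,*

$$P\Big\{\max_{i,\;n\le N}|X^i_n-Z_n|\ge\delta\Big\}\le\frac{CN\epsilon^3}{\sqrt\rho\,\delta^3}. \tag{3.2}$$

**Proof.** Truncate at $d=2\kappa\sqrt\rho$ and put $\ell_n=(\sqrt\rho/\epsilon)(Z_n-\pi\cdot X_n)$. Then

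$$\Delta\ell_n=(\sqrt\rho/\epsilon)\Delta Z_n-\pi\cdot(A_n-I)y_n-\sqrt\rho\,\pi\cdot B_n ,$$

so $\ell_n$ is slow. The first and third terms have conditional means bounded by $C\kappa\rho$. Under $\mu_\pm$, the second has conditional mean $\mp\rho V_n$. Thus (3.1) implies (2.6) when $\kappa$ is small.

Since $|X^i_n-Z_n|\le C(\epsilon/\sqrt\rho)(|\ell_n|+|y_n|)$, the bound (2.7) gives (3.2) for the truncated algorithm. Outside the event in (3.2), no state leaves the ball of radius $d$ by time $N$, and the two algorithms agree. Q.E.D.

**Remark.** Take $\rho=1$. Every curve which stays within $\kappa$ of $\theta$ and has Lipschitz constant at most $\kappa$ is a limit of $X^i_{[t/\epsilon]}$, when the algorithm starts at the curve's initial point. Thus (C2.1) does not determine a limit ODE, even for identical processors with unbiased noise.

Call a family of processes *C-tight* if it is tight in $D[0,\infty)$ as $\epsilon\to0$ and its limits are continuous. Put
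$$d_\epsilon=(\epsilon\rho)^{1/4},$$
so that $\sqrt\epsilon\ll d_\epsilon\ll\sqrt\rho$.

**Theorem 3.2.** *Assume (C1.1), that the protocol is not neutral, and that $\rho/\epsilon\to\infty$. Let $Z=Z^\epsilon$ be any estimators for which $(Z_{[t/\epsilon]}-\theta)/\sqrt\epsilon$ is C-tight. Then there are strategies such that, for every $T$,*
$$\max_{i,\;n\le T/\epsilon}|X^i_n-Z_n|/\sqrt\epsilon\to0\quad\text{in probability}.$$

**Proof.** Set $\hat Z_0=Z_0$. Obtain $\hat Z_{n+1}$ by moving each coordinate of $\hat Z_n$ as close as possible to that of $Z_{n+1}$, by a step of at most $\epsilon d_\epsilon$. Use (3.1) with $\hat Z$ in place of $Z$.

In each coordinate, the error $e_n=Z_n-\hat Z_n$ satisfies $\pm e_{n+1}\le(\pm e_n\pm\Delta Z_n-\epsilon d_\epsilon)^+$. By induction,

$$\frac{|e_n|}{\sqrt\epsilon}\le\max_{k\le n}\Big[\frac{|Z_n-Z_k|}{\sqrt\epsilon}-(\rho/\epsilon)^{1/4}\,\epsilon(n-k)\Big].$$

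By C-tightness, the right side tends to zero in probability, uniformly for $n\le T/\epsilon$.

Freeze $\hat Z$ just before it would leave the ball of radius $\kappa\sqrt\rho$ about $\theta$. With probability tending to one, this has no effect before time $T/\epsilon$. For small $\epsilon$, the frozen estimator satisfies the conditions of Theorem 3.1. With $\delta\sqrt\epsilon$ in place of $\delta$, the bound (3.2) is $CT\delta^{-3}\sqrt{\epsilon/\rho}$, which tends to zero. Q.E.D.

**Neutral protocols.** Let $\pi$ now be the common Perron vector, and define
$$M_\pi=\sum\pi_iH_i,\qquad R_\pi=\sum\pi_i^2R_i .$$

**Theorem 3.3.** *Assume (C1.1), that the protocol is neutral, that $\rho/\epsilon\to\infty$, and that $(X^i_0-\theta)/\sqrt\epsilon\to u_0$. For arbitrary strategies, the processes $(X^i_{[t/\epsilon]}-\theta)/\sqrt\epsilon$ are C-tight. In any weak limit they all equal one process $u$, and*
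$$\mathcal M(t)=u(t)-u_0-\int_0^tM_\pi u(s)\,ds$$
*is a continuous martingale with $E\mathcal M(t)\mathcal M(t)'\ge tR_\pi$.*

**Proof.** Truncate at $d_\epsilon$ and put $z_n=(\pi\cdot X_n-\theta)/\sqrt\epsilon$. Then

$$\Delta z_n=\sqrt\epsilon\,\pi\cdot\bar B_n+\Delta\mathcal M_n,\qquad \Delta\mathcal M_n=\sqrt\epsilon\,\pi\cdot\zeta_n+\sqrt{\epsilon/\rho}\;\pi\cdot(A_n-I)y_n ,$$

with $\mathcal M_0=0$. By neutrality, $\mathcal M_n$ is a martingale. The two terms of its increment are uncorrelated, and the first has covariance $\epsilon(R_\pi+o(1))$. Lemma 2.1 and (A1) give

$$E\max_{k\le h/\epsilon}|\mathcal M_{n+k}-\mathcal M_n|^4\le C(h^2+h\epsilon/\rho).$$

Hence $\mathcal M_{[t/\epsilon]}$ is C-tight, and its square is uniformly integrable for each $t$.

By Lemma 2.1, $\max_{n\le T/\epsilon}\sqrt{\epsilon/\rho}\,|y_n|\to0$ in probability, so the normalized states agree in the limit. The truncated mean fields are bounded by $C|x-\theta|$. Gronwall's inequality therefore shows that $\max_{n\le T/\epsilon}|z_n|$ is bounded in probability.

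It follows that the truncation is inactive with probability tending to one, and that $\sqrt\epsilon\,\pi\cdot\bar B_n=\epsilon(M_\pi z_n+o_P(1))$ uniformly for $n\le T/\epsilon$. This gives tightness and the limit equation. The martingale property and the covariance inequality pass to the limit by uniform integrability. Q.E.D.

## 4. Rate of Convergence: The Attainable Diffusions

A strategy which knew $\theta$ could simply hold the processors there. For a fair comparison, one strategy must work for all nearby values of the parameter, as in local asymptotic statistics [11].

**(C4.1)** *The law of $\xi^i_n$ belongs to a family indexed by $\vartheta\in R^r$, which is differentiable in quadratic mean at $\theta$ with score $s^i$. The total information $J=\sum_i\operatorname{cov}s^i(\xi^i_n)$ is nonsingular.*

Condition (C1.1) is required only at $\vartheta=\theta$.

**Definition.** Start all processors at $\theta$. The pair $(M,\Sigma)$ is *attainable* if there are strategies, not depending on $h$, with the following property. For every $h\in R^r$, when the true parameter is $\vartheta_\epsilon=\theta+\sqrt\epsilon h$, the processes $(X^i_{[t/\epsilon]}-\vartheta_\epsilon)/\sqrt\epsilon$ converge weakly to a common solution of

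$$du=Mu\,dt+dw,\qquad u(0)=-h, \tag{4.1}$$

where $w$ is a Wiener process with $\operatorname{cov}w(1)=\Sigma$.

**Theorem 4.1.** *Assume (C1.1), (C4.1) and $\rho/\epsilon\to\infty$.*

*(a) If the protocol is not neutral, $(M,\Sigma)$ is attainable if and only if $\Sigma\ge MJ^{-1}M'$.*

*(b) If the protocol is neutral, every attainable pair has $M=M_\pi$ and $\Sigma\ge R_\pi$.*

**Proof.** *Part 1. Necessity in (a).* By (A3), the Hellinger affinity between the laws of the first $[t/\epsilon]$ observation vectors under $\theta$ and $\vartheta_\epsilon$ tends to $\exp(-t\,h'Jh/8)$.

For $a\in R^r$, the variable $a'(X^1_{[t/\epsilon]}-\theta)/\sqrt\epsilon$ is a randomized function of these observations, and the function does not depend on $h$. Its limit law is normal with mean $a'(I-e^{Mt})h$ and variance $a'\Sigma_ta$, where $\Sigma_t=\int_0^te^{Ms}\Sigma e^{M's}ds$. By (A4),

$$\big(a'(I-e^{Mt})h\big)^2\le t\,(h'Jh)(a'\Sigma_ta).$$

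Divide by $t^2$ and let $t\to0$, to get $(a'Mh)^2\le(h'Jh)(a'\Sigma a)$. The choice $h=J^{-1}M'a$ gives the inequality.

*Part 2. Sufficiency in (a).* Let $\gamma_n$ be independent auxiliary normal vectors with mean zero and covariance $\Sigma-MJ^{-1}M'$. Define $Z_0=\theta$ and

$$Z_{n+1}=Z_n+\epsilon\Big[M(Z_n-\theta)-MJ^{-1}\sum_is^i(\xi^i_n)+\gamma_n\Big]. \tag{4.2}$$

By (A3), under $\vartheta_\epsilon$ the process $(Z_{[t/\epsilon]}-\theta)/\sqrt\epsilon$ converges to the solution of $dz=M(z-h)dt+dw$, with $z(0)=0$ and $\operatorname{cov}w(1)=\Sigma$. Then $u=z-h$ solves (4.1).

Apply Theorem 3.2 to $Z$ under $\theta$. The resulting strategies do not involve $h$. By contiguity, the conclusion of that theorem also holds under each $\vartheta_\epsilon$.

*Part 3. Proof of (b).* Take $h=0$. By Theorem 3.3,
$$\int_0^t(M-M_\pi)u\,ds=\mathcal M(t)-w(t)$$
is a continuous martingale in the filtration of $u$. It has finite variation, so it vanishes. Hence $\mathcal M=w$ and $\Sigma\ge R_\pi>0$. Then $u(t)$ has a density for $t>0$, which forces $M=M_\pi$. Q.E.D.

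## 5. Local Decisions: An Accept-or-Ignore Algorithm

The strategy (3.1) needs a central scheduler. We now use only a freedom already present in [1], namely that a processor may ignore a message. Nothing except the states $X^j_n$ is transmitted.

**(C5.1)** *The links form a strongly connected directed graph. At each step, the link from $j$ to $i$ delivers $X^j_n$ with probability $p_{ij}>0$, independently of everything else. If $i$ accepts the message then $a_{ij}(n)=c$, and otherwise $a_{ij}(n)=0$. Here $c>0$, and $c$ times the largest in-degree is less than one.*

Choose numbers $0<\omega_{ij}\le p_{ij}/2$ on the links such that $\sum_j\omega_{ij}=\sum_j\omega_{ji}$ for each $i$. A small multiple of a sum of directed cycles covering all the links will do. Sums involving $\omega_{ij}$ run over the links. Fix $\beta\in(0,1)$ and functions $g^i(x,\xi)$, which are the increments to be imitated. Private randomization may be included in $\xi^i_n$.

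**The rule.** Processor $i$ keeps a private vector $L^i_n$, with $L^i_0=0$. It accepts a delivered value $X^j_n$ with probability

$$\frac{\rho\,\omega_{ij}}{p_{ij}}\Big(1+\beta\operatorname{sgn}\langle L^i_n,X^j_n-X^i_n\rangle\Big), \tag{5.1}$$

where $\operatorname{sgn}0=0$. With $\chi_{ij}(n)$ the indicator of delivery, it then sets

$$\Delta L^i_n=\epsilon(g^i-b^i)(X^i_n,\xi^i_n)+\sum_j\Big(\frac{c\rho\,\omega_{ij}}{p_{ij}}\chi_{ij}(n)-a_{ij}(n)\Big)(X^j_n-X^i_n). \tag{5.2}$$

Only delivered values enter (5.2). Related bookkeeping appears in surplus consensus [12] and in gossip with error feedback [13]. Here $L^i$ is never transmitted or added to the state. It acts only through the sign in (5.1), and $\beta$ may be arbitrarily small.

Let $G$ be the Jacobian of $q^{-1}\sum\bar g^i$ at $\theta$. Put $\gamma_n=q^{-1}\sum_ig^i(\theta,\xi^i_n)$ and $\Sigma_g=\operatorname{cov}\gamma_n$.

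**Theorem 5.1.** *Assume (C1.1), (C5.1), and that the $g^i$ are regular at $\theta$. Let $\rho/\epsilon\to\infty$, and let either $\rho\to0$ or all $p_{ij}=1$. Suppose that the processors start at a common point $Z_0$ with $(Z_0-\theta)/\sqrt\epsilon$ convergent, and define*

$$Z_{n+1}=Z_n+\epsilon[G(Z_n-\theta)+\gamma_n]. \tag{5.3}$$

*Then $\max_{i,\,n\le T/\epsilon}|X^i_n-Z_n|/\sqrt\epsilon\to0$ in probability for each $T$. In particular, the limit diffusion has coefficients $(G,\Sigma_g)$.*

*If (C4.1) holds and the scores have four moments, every pair with $\Sigma\ge MJ^{-1}M'$ is attained by such a rule.*

**Proof.** *Part 1.* Truncate both $b^i$ and $g^i$ at $d_\epsilon$. In Parts 1 and 2, the only property of the initial state that we use is $\|y_0\|_4\le C$.

Each link is used with conditional probability between $(1-\beta)\rho\omega_{ij}$ and $2\rho\omega_{ij}$, so (C2.1) holds. The sequences $\ell^i_n=(\sqrt\rho/\epsilon)L^i_n$ are slow, and

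$$\langle\ell^i_n,E_n\Delta\ell^i_n\rangle\le-c\beta\rho\sum_j\omega_{ij}|\langle\ell^i_n,y^j_n-y^i_n\rangle|+C\sqrt\rho\,d_\epsilon|\ell^i_n| .$$

Keep a single term of the sum. Since $d_\epsilon/\sqrt\rho\to0$, Lemma 2.2 applies to each $\ell^i$ for small $\epsilon$.

Put $\bar Z_n=q^{-1}\sum_i(X^i_n+L^i_n)$ and $\delta_\epsilon=(\epsilon/\rho)^{1/8}$. By (2.7), for all $T\ge1$,

$$P\Big\{\max_{i,\;n\le T/\epsilon}|X^i_n-\bar Z_n|\ge\delta_\epsilon\sqrt\epsilon\Big\}\le CT\delta_\epsilon . \tag{5.4}$$

*Part 2.* Add (1.2) and (5.2), and average over $i$. The balance condition gives $\sum_{i,j}\omega_{ij}(X^j-X^i)=0$. Thus

$$\Delta\bar Z_n=\frac\epsilon q\sum_ig^i(X^i_n,\xi^i_n)+\frac{c\,\epsilon\sqrt\rho}q\sum_{i,j}\omega_{ij}\Big(\frac{\chi_{ij}(n)}{p_{ij}}-1\Big)(y^j_n-y^i_n),$$

with the $g^i$ truncated. The last term is a martingale difference with second moment $O(\epsilon^2\rho)$, and it vanishes if all $p_{ij}=1$.

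Let $z_n=(\bar Z_n-\theta)/\sqrt\epsilon$. Let $\tau$ be the first time that $|z_n|\ge d_\epsilon/(2\sqrt\epsilon)$ or $\max_i|X^i_n-\bar Z_n|\ge\delta_\epsilon\sqrt\epsilon$. Before $\tau$ the truncation is inactive. By the regularity of the $g^i$,

$$z_{n+1}=(I+\epsilon G)z_n+\sqrt\epsilon\,\gamma_n+\epsilon f_n+\sqrt\epsilon\,m_n . \tag{5.5}$$

Here the $m_n$ are martingale differences with $\sup_nE|m_n|^2\to0$. The term $f_n$ is $F_n$-measurable, and $|f_n|\le o(1)(1+|z_n|)$ for $n<\tau$, with a nonrandom $o(1)$.

*Part 3.* Subtract the normalized form of (5.3) from (5.5). By Doob's and Gronwall's inequalities, the difference tends to zero in probability, uniformly up to time $\tau\wedge(T/\epsilon)$. In particular, $z_n$ is bounded in probability up to that time. Together with (5.4), this gives $P\{\tau\le T/\epsilon\}\to0$ and the first assertion.

For the last assertion, take
$$g^i=M(x-\theta)-qMJ^{-1}s^i(\xi)+\sqrt q\,\tilde\gamma^i,$$
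where the $\tilde\gamma^i$ are private centered normal vectors with covariance $\Sigma-MJ^{-1}M'$. Then (5.3) is (4.2), and contiguity applies as before. Q.E.D.

**Large times and arbitrary initial states.** Put $t_\epsilon=\log^2(1/\epsilon)$. Alternate *idle* periods of $[t_\epsilon/\epsilon]$ steps, in which every $L^i$ is held at zero, with *active* periods of $[t_\epsilon^2/\epsilon]$ steps, in which (5.2) is used. If $g$ does not involve $\theta$, neither does this rule.

**(C5.2)** *The processors have the same $b$, the same $g$ and the same noise law. The function $\bar b$ is Lipschitz, $\langle x-\theta,\bar b(x)\rangle\le-\lambda|x-\theta|^2$ for some $\lambda>0$, and $\sup_xE|b(x,\xi)-\bar b(x)|^4<\infty$. The function $g$ is regular at $\theta$, and $G$ is a stable matrix.*

**Theorem 5.2.** *Assume (C1.1), (C5.1) and (C5.2), and use the alternating rule with $\rho=\sqrt\epsilon$. Let $\Gamma$ solve $G\Gamma+\Gamma G'+\Sigma_g=0$. For every initial state, every $i$ and every bounded continuous $f$,*

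$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\Big|\frac1N\sum_{n<N}Ef\Big(\frac{X^i_n-\theta}{\sqrt\epsilon}\Big)-\int f\,d\mathcal N(0,\Gamma)\Big|=0 .$$

**Proof.** *Part 1.* Consider the untruncated algorithm. Since the processors are identical, $\sqrt\rho\,|Q\bar B_n|\le C\epsilon|y_n|$.

Split $W_k$ in (2.4) into its noise and drift parts. The first is bounded as before. Stochastic matrices do not increase the maximum norm, so for $k\le m$ the second has $L^4$ norm at most $C(\epsilon/\rho)\max_{j<k}\|y_{n+j}\|_4$. For small $\epsilon$, (2.5) therefore holds with a slightly larger $\gamma<1$. Hence $\limsup_n\|y_n\|_4\le C$.

*Part 2.* Let $\bar X_n=q^{-1}\sum X^i_n$. In an idle period $E_nA_n$ is doubly stochastic. Therefore

$$|E_n\Delta\bar X_n-\epsilon\bar b(\bar X_n)|\le C\epsilon\big(\epsilon/\sqrt\rho+\sqrt\rho\,1_{\rm active}\big)|y_n| .$$

For large $n$, the martingale part of $\Delta\bar X_n$ has second moment at most $C\epsilon^2$. Using (C5.2) and Young's inequality, we get

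$$E|\bar X_{n+1}-\theta|^2\le(1-\lambda\epsilon)E|\bar X_n-\theta|^2+C\epsilon^2+C\epsilon\rho\,1_{\rm active}.$$

So the mean square error is eventually at most $C\rho$. At the end of each sufficiently late idle period it is at most $C\rho e^{-\lambda t_\epsilon}+C\epsilon\le C\epsilon$.

*Part 3.* Restart the clock at the beginning of such a late active period, whose length is $N_1=[t_\epsilon^2/\epsilon]$. Then $\|y_0\|_4\le C$ and $\|z_0\|_2\le C$, so (5.4) and (5.5) hold for the truncated algorithm.

Let $\mathcal V(z)=z'Kz$, where $G'K+KG=-I$. For $n<\tau$ and a constant $\lambda_1>0$,

$$E_n\mathcal V(z_{n+1})\le(1-\lambda_1\epsilon)\mathcal V(z_n)+C\epsilon(1+E_n|m_n|^2).$$

Hence $E\mathcal V(z_{\tau\wedge N_1})\le Ct_\epsilon^2$ and $E\mathcal V(z_n)1_{\{n\le\tau\}}\le C$. With (5.4), the first bound gives
$$P\{\tau\le N_1\}\le Ct_\epsilon^2(\epsilon/d_\epsilon^2+\delta_\epsilon)\to0 .$$
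The second then shows that $z_n$ is tight, uniformly over the period.

Apply the Gronwall comparison of Theorem 5.1 on a window $[n-T/\epsilon,n]$. Up to an error which vanishes in probability, $z_n$ is the sum of $e^{GT}z_{n-[T/\epsilon]}$ and an asymptotically normal vector with covariance $\int_0^Te^{Gs}\Sigma_ge^{G's}ds$. Letting $T\to\infty$, we get $z_n\Rightarrow\mathcal N(0,\Gamma)$ along any choice of late periods and times $n\le N_1$ with $\epsilon n\to\infty$.

By (5.4), the same is true of the normalized states. The idle periods, and the first $t_\epsilon/\epsilon$ steps of the active periods, occupy a vanishing fraction of the time. Q.E.D.

## 6. Large Networks: The Effect of Lost Messages

Now let the dependence on the data come from the channel. The constants in this section do not depend on $q$.

A *design* is a sequence of stochastic matrices $\tilde A_n$, with $\tilde A_n$ independent of $F_n$. It may be deterministic or random, may vary in time, and may depend on $\epsilon$, $q$ and $\eta$.

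An *$\eta$-channel*, $0<\eta\le1$, erases the off-diagonal entries of $\tilde A_n$. Given $(F_n,\tilde A_n)$, the erasures are independent and have $F_n$-measurable probabilities at most $\eta$. Erased weights are moved to the diagonal, and the result is $A_n$. For a fixed initial state, the guaranteed error of a design is

$$\mathcal E=\sup_{\eta\text{-channels}}\ \limsup_{n\to\infty}\ \max_iE|X^i_n-\theta|^2 .$$

**(C6.1)** *For all $i$ and $x$, $|\bar b^i(x)|\le\Lambda|x-\theta|$. The first coordinate of $b^i(x,\xi)-\bar b^i(x)$ has variance at least $\sigma^2>0$ and fourth moment at most $K\sigma^4$.*

**Theorem 6.1.** *(a) Assume (C6.1) and $\epsilon\le\eta/(75K\Lambda)$. For every $q$ and every design,*
$$\mathcal E\ge\frac{\eta\,\epsilon\,\sigma^2}{100\Lambda}.$$

*(b) Let $r=1$, $b^i(x,\xi)=\xi-x$, $\xi^i_n\sim\mathcal N(\theta,\sigma^2)$ and $\epsilon\le\eta/225$. Then*
$$\frac{\epsilon\sigma^2}{102}\Big(\eta+\frac1q\Big)\le\inf_{\rm designs}\mathcal E\le16\,\epsilon\sigma^2\Big(\eta+\frac1q\Big).$$

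**Proof.** Take $\theta=0$.

*Part 1. Proof of (a).* Let $x^i_n$ be the first coordinate of $X^i_n$. Let the channel erase the message from $j$ to $i$ with probability $\eta$ if $x^j_n<x^i_n$, and never otherwise. Put $m^2=\eta\epsilon\sigma^2/(100\Lambda)$. Suppose, for a contradiction, that $E|X^i_n|^2\le m^2$ for all $i$ and all large $n$.

We use a convex test function, in the spirit of the Cole–Hopf transformation. Let $\lambda=\sqrt{1-\eta}$. Define $\psi$ by $\psi(0)=0$ and by letting its derivative equal $\lambda$ below $-4m$, equal $1$ above $4m$, and be linear between. On $(-4m,4m)$ its second derivative is at least $\eta/(16m)$.

Put $D_{ij}=x^j_n-x^i_n$, $W=\sum_ja_{ij}(n)x^j_n$ and $\bar a_{ij}=E\tilde a_{ij}(n)$. Since all slopes of $\psi$ lie in $[\lambda,1]$,

$$\begin{aligned}E_n\psi(W)-\psi(x^i_n)&\ge\sum_jE_na_{ij}(n)\,(\lambda D_{ij}^+-D_{ij}^-)\\&=\lambda\sum_j\bar a_{ij}(D^+_{ij}-\lambda D^-_{ij})\ \ge\ \lambda\sum_j\bar a_{ij}\big(\psi(x^j_n)-\psi(x^i_n)\big).\end{aligned}$$

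Thus $E\psi(W)\ge\min_jE\psi(x^j_n)$, whatever the design.

Write $x^i_{n+1}=\hat W+\epsilon\zeta$, where $\hat W$ is $W$ plus the drift and $\zeta$ is the centered noise. Then $E\psi(\hat W)\ge E\psi(W)-\epsilon\Lambda m$. Also $E\hat W^2\le E(x^i_{n+1})^2\le m^2$, so $P\{|\hat W|\le2m\}\ge3/4$. Conditionally on $(F_n,A_n)$, the restriction on $\epsilon$ gives

$$E\zeta^21_{\{|\epsilon\zeta|\le2m\}}\ge\sigma^2-K\sigma^4\epsilon^2/(4m^2)\ge2\sigma^2/3 .$$

By convexity and the bound on the second derivative,

$$E\psi(x^i_{n+1})-E\psi(\hat W)\ge\frac34\cdot\frac{\eta}{32m}\cdot\frac{2\epsilon^2\sigma^2}3=\frac{100}{64}\,\epsilon\Lambda m .$$

Hence $\min_iE\psi(x^i_n)$ eventually increases by at least $\epsilon\Lambda m/2$ at every step. This contradicts $|E\psi(x^i_n)|\le m$.

*Part 2. The lower bound in (b).* Part 1 applies with $\Lambda=1$ and $K=3$. Next, use the channel with no erasures. Each row of a product of $k$ matrices $A_n-\epsilon I$ sums to $(1-\epsilon)^k$, so its squared norm is at least $(1-\epsilon)^{2k}/q$. The matrices are independent of the noise, and summing over $k$ gives $\mathcal E\ge\epsilon\sigma^2/(2q)$. Finally, $\max(\eta/100,1/(2q))\ge(\eta+1/q)/102$.

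*Part 3. The upper bound in (b).* If $\eta>1/16$, do not communicate. The error is then $\epsilon\sigma^2/(2-\epsilon)\le16\eta\epsilon\sigma^2$.

Otherwise put $a=\epsilon/\eta$, and give every off-diagonal entry the weight $a/q$. Let bars denote means over the processors, $Y^i_n=X^i_n-\bar X_n$, and $D_n=\max_i\|Y^i_n\|_2$. Then

$$X^i_{n+1}=(1-\epsilon)X^i_n-aY^i_n-e^i_n+\epsilon\xi^i_n,\qquad e^i_n=\frac aq\sum_{j\text{ erased at }i}(Y^j_n-Y^i_n).$$

The $e^i_n$ are conditionally independent, with $\|E_ne^i_n\|_2\le2a\eta D_n$ and $E\operatorname{var}_ne^i_n\le4a^2\eta D_n^2/q$. Therefore

$$D_{n+1}^2\le(1-a+4a\eta)^2D_n^2+4a^2\eta D_n^2+\epsilon^2\sigma^2\le(1-a)D_n^2+\epsilon^2\sigma^2 ,$$

and $\limsup D_n^2\le\eta\epsilon\sigma^2$. For the mean, convexity of the square gives

$$E\bar X_{n+1}^2\le(1-\epsilon)E\bar X_n^2+\frac{4a^2\eta^2D_n^2}\epsilon+4a^2\eta D_n^2+\frac{\epsilon^2\sigma^2}q .$$

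The two middle terms total at most $5\epsilon D_n^2$. Hence $\limsup E\bar X_n^2\le\epsilon\sigma^2(5\eta+1/q)$. The result follows from $E(X^i_n)^2\le2E\bar X_n^2+2D_n^2$. Q.E.D.

**Remark.** The term $\eta$ is caused by dependence on the data. If every message is erased with the same constant probability $\eta\le1/16$, then $E_n\bar e_n=0$. The calculation of Part 3, with $a=1/2$, then gives an error $O(\epsilon\sigma^2/q)$ for $\epsilon\le1/q$.

## 7. Discussion and Comparison

**The variance ratio.** Take identical scalar processors with $b(x,\xi)=\xi-x$. Let $\xi-\theta$ have mean zero, variance $R$, four moments, and finite Fisher information $J_1$ for location. Fix $M=-1$, the drift of the centralized algorithm. The stationary variance of (4.1) is $\Sigma/2$, while $\mathrm{var}_{qC}=R/(2q)$.

For a neutral protocol, Theorem 4.1 gives $\Sigma\ge R\sum\pi_i^2\ge R/q$, which is the inequality in (1.1). For every other protocol it gives

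$$\min\ \mathrm{var}_D/\mathrm{var}_{qC}=\frac1{RJ_1}.$$

This is less than one unless the noise is Gaussian. It does not depend on the graph, on the weights, or on the frequency $\rho\gg\epsilon$.

**An example.** Let $q=2$ and $c=1/2$, and let the noise have density $e^{-|x|}/2$, so that $R=2$ and $J_1=1$. The function $g(x,\xi)=\operatorname{sgn}(\xi-x)$ does not involve $\theta$, and has $G=-1$ and $\Sigma_g=1/2$. The variances of the limit laws compare as follows.

| Communication | $\mathrm{var}_D/\mathrm{var}_{2C}$ |
|---|---|
| Independent, probability $.1$ ([1], Table 1) | 1.312 |
| Alternating ([1], Table 2) | 1.11 |
| Central averaging of the increments | 1 |
| Local rule of Theorem 5.2 | 0.5 |

**Bursts of noise.** It was suggested in [1] that convex combination should help against large bursts. With selective acceptance, this can be seen in the limit variance itself. Replace the noise above, with probability $p$, by a symmetric burst having a continuous density and four moments. Let $f_0$ be the density of the mixture at zero, and take $g=\operatorname{sgn}(\xi-x)/(2f_0)$. Theorem 5.2 gives $\Gamma\le1/(2q(1-p)^2)$, however large the bursts are. The value $\mathrm{var}_{qC}$ grows with the variance of the bursts.

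**Scope.** A designer who is free to change the increments can use $g$ directly. Sections 3 to 5 determine what the choice of communications can do by itself, whether that choice is intended or not. Their constants depend on the network, and they do not cover correlated observations, singular $R_i$, or processors with different roots. For neutral protocols we give necessary conditions only. Theorem 6.1 concerns the worst processor under (1.2) with a data-independent design. It does not apply to algorithms which transmit additional variables.

## Appendix. Standard Results Used

**(A1)** (Burkholder–Rosenthal [14].) For martingale differences $D_k$,
$$E\max_{j\le n}\Big|\sum_{k<j}D_k\Big|^4\le C\,E\Big(\sum_{k<n}E_k|D_k|^2\Big)^2+C\sum_{k<n}E|D_k|^4 .$$

**(A2)** (Paley–Zygmund.) If $0<EY^4<\infty$, then $P\{Y^2\ge EY^2/2\}\ge(EY^2)^2/(4EY^4)$.

**(A3)** ([11], Chapters 6 and 7.) Assume (C4.1). The laws of the first $[T/\epsilon]$ observation vectors under $\theta$ and $\theta+\sqrt\epsilon h$ are mutually contiguous, and their affinity $\int\sqrt{dP\,dQ}$ tends to $\exp(-Th'Jh/8)$. Under the second law, $\sqrt\epsilon\sum_{n<t/\epsilon}\sum_is^i(\xi^i_n)$ converges weakly to a Wiener process with drift $Jh$ and covariance $J$. The finite-dimensional statement is Le Cam's third lemma, and tightness follows from Donsker's theorem and contiguity.

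**(A4)** The affinity does not decrease when the same Markov kernel is applied to both laws, and it is upper semicontinuous under weak convergence. For $\mathcal N(0,s^2)$ and $\mathcal N(m,s^2)$ it equals $\exp(-m^2/(8s^2))$, and it is zero if $s=0\ne m$.
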